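# A Short Proof of the Corrected Order-Preserving Bound for the iSAX Bucket Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The TSketches framework rests on a probabilistic order-preserving (POP) theorem, which bounds the Euclidean distance between two independent standard Gaussian subsequences in terms of their iSAX bucket distance $d$. We show that this theorem is false as printed, so it has no proof at full strength. We then give a short proof of the inequality that its original proof aims at, with all constants unchanged, whenever $d$ is at most the number of segments. This restriction is necessary. The inequality holds unconditionally, and also given that the bucket distance is at most $d$. Given that the bucket distance equals $d$, we prove a bound with weaker constants for every attainable $d$. Finally, we correct the paper's second theorem: for standard Gaussian data in fixed dimension, with $K$ prototypes and $N\ge K\ge2$ subsequences, the search fails with probability of order $K/N$.

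## 1 Introduction

Symbolic words such as SAX and iSAX are standard summaries of time series [6, 9]. Zuo et al. [10] use a distance between such words to rank negative samples when they learn tokens for transformers. They justify this ranking by the POP theorem [10, Theorem 3.1], which we take as their main theorem.

**Challenges:** Three obstacles stand in the way of a simpler proof. ① The printed radius can be smaller than the radius used in the proof, and the printed lower bound on the probability can exceed one. ② The proof treats dependent residuals as independent, and so uses too small a variance. ③ The statement assumes a value of the bucket distance, but the proof computes unconditional probabilities.

**Our approach:** The original proof bounds $w$ Gaussian terms one at a time and bounds the remainder as a whole. We keep this idea, but apply it to the first $w$ *raw coordinates*. The segment means, the orthogonal decomposition and the covariance calculation then disappear. One tangent-line estimate recovers the printed constant despite the variance error. Table 1 shows the outcome, in the notation of Section 2.

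**Table 1: Status of the POP inequality.**

| Version | Status |
|---|---|
| As printed | False, with or without conditioning (Examples 1 and 2) |
| Radius of the original proof, $d\le w$, unconditional | Proved with the original constants (Theorem 3.1) |
| The same, given $D\le d$ | Proved with the original constants (Corollary 3.2) |
| Given $D=d$, any attainable $d$ | Proved with weaker constants (Theorem 3.3) |

Our contributions are the following.

- We give a self-contained, two-step proof of the corrected POP inequality, and show that neither correction can be dropped.
- We prove two conditional versions. We do not settle whether the original constants hold given $D=d$ for $1\le d\le w$.
- We disprove the exponential recall bound [10, Theorem 3.2] and find the true rate in fixed dimension.

**Organization.** Section 2 fixes notation. Section 3 treats the POP inequality, and Section 4 treats recall. Section 5 discusses related work, and Section 6 concludes.

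## 2 Background

**Subsequences.** Throughout Sections 2 and 3, $T=(t_1,\dots,t_n)$ and $U=(u_1,\dots,u_n)$ have independent $\mathcal N(0,1)$ entries. Both are cut into $w$ segments of integer length $m=n/w$, with means $\bar t_i$ and $\bar u_i$.

**Symbols.** Fix $B\ge2$. The breakpoints $\Phi^{-1}(j/2^B)$, $0<j<2^B$, divide the line into $2^B$ cells, numbered from left to right. The symbol of a segment is the number of the cell containing its mean. The cells have equal Gaussian mass, so the widest bounded cells are the outermost ones. Their width is
$$d_z=\Phi^{-1}(1-2^{-B})-\Phi^{-1}(1-2\cdot2^{-B}).$$
(For $B=1$ this constant is infinite and the POP theorem is vacuous.)

**Definition 1 (iSAX bucket distance [10]).** *Let $D_i$ be the absolute difference between the $i$-th symbols of $T$ and $U$. The bucket distance is $D=\sum_iD_i$, which takes the values $0,1,\dots,w(2^B-1)$.*

**Constants.** For $\delta,\epsilon>0$ and an integer $d\ge0$, put $q=\max(\delta,d_z)$ and
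$$p(x)=2\Phi\big(x\sqrt{m/2}\big)-1,\qquad \theta=\frac{\epsilon^2}{8n(1-w/n)^2+\epsilon^2},\qquad \beta=p(d_z+\delta)^d\,p(q)^{w-d}\,\theta.$$
Thus $p(x)=\Pr[W^2\le mx^2]$ for $W\sim\mathcal N(0,2)$. Define two squared radii:
$$r_0=m\big[d(d_z+\delta)^2+(w-d)\delta^2\big]+2(n-w)+\epsilon,$$
$$r_1=m\big[d(d_z+\delta)^2+(w-d)q^2\big]+2(n-w)+\epsilon.$$

**Problem statement.** The printed theorem asserts $\Pr[\|T-U\|_2^2\le r_0]\ge\beta$ when the bucket distance is $d$ [10, Eq. 8]. Its proof ends with the same inequality for $r_1$ [10, Eqs. 13, 35 and 40]. The two radii agree when $\delta\ge d_z$ or $d=w$. We seek a short and valid proof of the inequality for $r_1$. □

## 3 The Probabilistic Order-Preserving Bound

### 3.1 The short proof

**Theorem 3.1 (Corrected POP inequality).** *For every integer $0\le d\le w$ and all $\delta,\epsilon>0$,*
$$\Pr\big[\|T-U\|_2^2\le r_1\big]\ge\beta. \tag{1}$$
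*In particular, the printed inequality holds as an unconditional statement if $d\le w$ and $\delta\ge d_z$, or if $d=w$.*

*Proof.* ① The differences $W_j=t_j-u_j$ are independent $\mathcal N(0,2)$ variables. We have $\sum_jW_j^2\le r_1$ whenever

- $W_j^2\le m(d_z+\delta)^2$ for $j\le d$,
- $W_j^2\le mq^2$ for $d<j\le w$, and
- $G=\sum_{j>w}W_j^2\le2(n-w)+\epsilon$.

These three events are independent, and the first two have probabilities $p(d_z+\delta)^d$ and $p(q)^{w-d}$. It remains to show that
$$\Pr[G\le2(n-w)+\epsilon]\ge\theta\qquad\text{for }G\sim2\chi^2_{n-w}. \tag{2}$$

② If $n=w$, then $G=0$ and (2) is trivial. Otherwise $n\ge2w$. The variable $Y=G-2(n-w)$ has mean zero and variance $\sigma^2=8(n-w)$. Its density $f$ decreases on $[0,\infty)$, because the density of $G$ is proportional to $x^{(n-w)/2-1}e^{-x/4}$. Hence $R(y)=\Pr[Y>y]$ is convex there, and $R(y)\ge R(\epsilon)+f(\epsilon)(\epsilon-y)$ for $y\ge0$.

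Put $L=3\epsilon/2$ and $c=\sigma^2/L$. Pointwise,
$$(Y+c)^2\ge c^2\mathbf 1_{Y>\epsilon}+\int_0^L2(y+c)\mathbf 1_{Y>y}\,dy.$$
Taking expectations and inserting the tangent line gives
$$\sigma^2+c^2\ge(c+L)^2R(\epsilon)+\tfrac34c\epsilon^2f(\epsilon)\ge(c+L)^2R(\epsilon).$$
Since $\sigma^2+c^2=c(c+L)$, we obtain
$$1-R(\epsilon)\ge\frac{L}{c+L}=\frac{\epsilon^2}{\frac49\sigma^2+\epsilon^2}\ge\theta.$$
The last step uses $\frac49\sigma^2\le(1-w/n)\sigma^2=8n(1-w/n)^2$. □

Step ② is needed only to retain the printed constant. The original proof takes the variance of the remainder to be $8n(1-w/n)^2$, whereas it is $8n(1-w/n)$. With the latter in the definition of $\theta$, Step ① and Cantelli's inequality would be the entire proof.

### 3.2 Why the corrections are needed

**Example 1 (The radius $r_0$ is too small).** Take $B=2$, so that $d_z=0.6744\ldots$, and let $d=0$ and $\delta=0.01$.

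For $n=w=1$ and $\epsilon=0.0003$, we have $r_0=0.02^2$ and $\beta=p(d_z)>0.36$. However,
$$\Pr[|t_1-u_1|\le0.02]\le0.02/\sqrt\pi<0.012.$$
Since $\Pr[D=0]=1/4$, the probability given $D=0$ is below $0.05$. The printed inequality therefore fails with or without conditioning.

Long segments do not help. For $n=10^6$, $w=10^4$ and $\epsilon=9900$, we have $r_0=2n-10^4$. The squared distance has mean $2n$ and variance $8n$, so Chebyshev's inequality bounds the unconditional probability by $0.08$. On the other hand, $1-p(d_z)\le e^{-25d_z^2}<1.2\cdot10^{-5}$, so $\beta>0.88\cdot0.92>0.8$.

**Example 2 (Every $d>w$ fails).** Fix $n,w,B$ and $d>w$. As $\delta\to\infty$, we have $1-p(d_z+\delta)=o(1-p(\delta))$. For large $\delta$, it follows that
$$d\log p(d_z+\delta)-(d-w)\log p(\delta)>0.$$
Taking $\epsilon$ large then gives $\beta>1$. No choice of radius or conditioning can repair this.

### 3.3 Conditioning on the bucket distance

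In Theorem 3.1, as in the probabilities computed in [10], $d$ is only a parameter. The next two results bring in the actual bucket distance. Both use the decomposition from [10, Eq. 9]:
$$\|T-U\|_2^2=m\sum_{i=1}^w\Delta_i^2+G',\qquad\Delta_i=\bar t_i-\bar u_i. \tag{3}$$
Here $G'$ is the squared norm of the projection of $T-U$ onto the $(n-w)$-dimensional space of vectors with zero segment means. Hence $G'\sim2\chi^2_{n-w}$, and $G'$ is independent of all the segment means.

We also use Harris's inequality [2, 4]: if $F$ and $H$ are bounded, coordinatewise nonincreasing functions of finitely many independent real random variables, then $\mathbb E[FH]\ge\mathbb E[F]\,\mathbb E[H]$.

**Corollary 3.2 (Bucket distance at most $d$).** *For all $r,\ell\ge0$,*
$$\Pr\big[\|T-U\|_2^2\le r\mid D\le\ell\big]\ge\Pr\big[\|T-U\|_2^2\le r\big].$$
*In particular, for $d\le w$, inequality (1) also holds given $D\le d$.*

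*Proof.* The differences $\Delta_i$, the midpoints $M_i=(\bar t_i+\bar u_i)/2$ and $G'$ are mutually independent. Almost surely, $D_i$ counts the breakpoints in the interval of length $|\Delta_i|$ centered at $M_i$. Given $(|\Delta_i|)_i$, the event $D\le\ell$ depends only on the midpoints, and the event $\|T-U\|_2^2\le r$ depends only on $G'$. The two events are therefore conditionally independent. Both conditional probabilities are nonincreasing in each $|\Delta_i|$, so Harris's inequality applies. □

**Theorem 3.3 (Bucket distance exactly $d$).** *Let $0\le d\le w(2^B-1)$ be an integer, and put $\kappa=\min(d,2^B-1)$. For all $\delta,\epsilon>0$,*
$$\Pr\big[\|T-U\|_2^2\le n\delta^2+dm(\kappa d_z^2+2\delta d_z)+2(n-w)+\epsilon\ \big|\ D=d\big]\ge p(\delta)^{2w}\,\theta.$$

*Proof.* Condition on any two words at bucket distance $d$. The $2w$ means remain independent, and each is a $\mathcal N(0,1/m)$ variable restricted to its cell. Call the endpoint of a cell nearest to zero its *anchor*. Anchors of consecutive cells differ by at most $d_z$. Thus
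$$|\Delta_i|\le D_id_z+\xi_i+\eta_i,$$
where $\xi_i$ and $\eta_i$ are the distances from $\bar t_i$ and $\bar u_i$ to their anchors.

Zero is a breakpoint. So the distance from a mean to its anchor $a$ has density proportional to $e^{-mx^2/2}e^{-m|a|x}$ for $x$ between zero and the cell width, and has density zero beyond. This is a half-normal density times a nonincreasing function. The distance is therefore stochastically at most $|Z|/\sqrt m$, with $Z$ standard normal. For an independent copy $Z'$,
$$\Pr[\xi_i+\eta_i\le\delta]\ge\Pr\big[|Z|+|Z'|\le\delta\sqrt m\big]=p(\delta)^2.$$
The equality holds because $|Z|+|Z'|=\max(|Z+Z'|,|Z-Z'|)$, and $Z\pm Z'$ are independent $\mathcal N(0,2)$ variables.

With probability at least $p(\delta)^{2w}$, we therefore have
$$m\sum_i\Delta_i^2\le m\sum_i(D_id_z+\delta)^2\le n\delta^2+dm(\kappa d_z^2+2\delta d_z).$$
Apply (2) to the independent term $G'$ in (3), and average over the words. □

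This radius differs from the printed one only through $\kappa$, which is at most 3 for the setting $B=2$ used in [10].

## 4 The Recall Bound

The second theorem of [10] concerns a search procedure [10, Algorithm 3]. Each of the subsequences $T_1,\dots,T_N$ is routed to its nearest prototype among $P_1,\dots,P_K$. Each prototype returns the closest subsequence routed to it. A prototype that receives none borrows another prototype's candidates. The search *fails* at $P_1$ if it does not return the subsequence nearest to $P_1$.

For independent $\mathcal N(0,I_k)$ points, [10, Theorem 3.2] bounds the failure probability by $e^{-\alpha(k)N/K}$ with $\alpha(k)>0$. Its proof replaces a random radius by its mean [10, Eq. 29]. The following theorem, with $K=2$ and $N\to\infty$, shows that the bound is false in every dimension.

**Theorem 4.1 (Failure rate of the search).** *Let $2\le K\le N$, and let all prototypes and subsequences be independent $\mathcal N(0,I_k)$ vectors. There is $c_k>0$, depending only on $k$, such that*
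$$c_k\frac KN\le\Pr[\text{the search fails at }P_1]\le6^k\,\frac{K-1}N.$$

*Proof.* Write $\gamma$ for the standard Gaussian measure and $\mathcal B(x,r)$ for an open ball.

① *Upper bound.* On failure, the subsequence nearest to $P_1$ is routed to some $P_j\ne P_1$. Then $\mathcal B(P_1,\|P_j-P_1\|/2)$ contains no subsequence. Put $g=(P_j-P_1)/4$ and $x=P_1+g$. The smaller ball $\mathcal B(x,\|g\|)$ is also empty. By symmetry, its mass is
$$e^{-\|x\|^2/2}\int_{\mathcal B(0,\|g\|)}\cosh\langle x,y\rangle\,d\gamma(y)\ge e^{-\|x\|^2/2}h(g),\qquad h(g)=\gamma(\mathcal B(0,\|g\|)).$$
The substitution $(P_1,P_j)=(x-g,x+3g)$ has Jacobian $4^k$, and
$$\|x-g\|^2+\|x+3g\|^2=\|g\|^2+\tfrac{14}9\|x\|^2+\|3g+\tfrac23x\|^2.$$
Drop the last square. Under $\gamma$, the variable $h(g)$ is uniform on $[0,1]$. The probability that the smaller ball is empty is therefore at most
$$\frac{4^k}{(2\pi)^{k/2}}\int e^{-7\|x\|^2/9}\int_0^1\exp\big(-Ne^{-\|x\|^2/2}s\big)\,ds\,dx
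\le\frac{4^k}{N(2\pi)^{k/2}}\int e^{-5\|x\|^2/18}\,dx.$$
The right side equals $(12/\sqrt5)^k/N\le6^k/N$. Now sum over $j$.

② *Lower bound.* Condition on $P_1=x$ with $\|x\|\le1$. Fix a unit vector $e$, and choose $\rho$ so that $\mathcal B(x,27\rho)$ has volume $1/N$. For $j\ne1$ and $a\ne b$, consider the event that

- $P_j$ and $T_a$ lie in $\mathcal B(x+8\rho e,\rho)$,
- $T_b$ lies in $\mathcal B(x-12\rho e,\rho)$, and
- all remaining points other than $P_1$ lie outside $\mathcal B(x,27\rho)$.

On this event, $T_a$ is the subsequence nearest to $P_1$, but it is routed to $P_j$. Meanwhile $T_b$ is routed to $P_1$, so $P_1$ does not borrow. The search fails.

The small balls have volume $27^{-k}/N$ and lie in a bounded region depending only on $k$. Each thus has mass at least $b_k/N$ for some $b_k>0$. The large ball has mass at most $1/(2N)$. The $(K-1)N(N-1)$ events are disjoint, and each has probability at least
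$$(b_k/N)^3\big(1-\tfrac1{2N}\big)^{2N}\ge\frac{b_k^3}{4N^3}.$$
Summing and multiplying by $\gamma(\mathcal B(0,1))$ proves the lower bound. □

## 5 Related Work

### 5.1 Symbolic distances and random cells

The classical guarantee for SAX and iSAX is a deterministic lower bound on Euclidean distance [6, 9]. The closest work to ours is [10], and we know of no other proof of its POP inequality. The form of that inequality, the product of individual Gaussian bounds with a remainder bound, the decomposition (3), and the empty-ball criterion in Theorem 4.1 all come from there. The uniform law of the mass of a random ball is a standard device in nearest-neighbor analysis; see [1] for related work on random Voronoi cells. The shifted-ball estimate through $\cosh$ is also classical.

### 5.2 Tail inequalities

Step ② of Theorem 3.1 combines two classical ideas: Cantelli's shifted square, and the convexity behind the factor $4/9$ in Gauss's inequality [8]. We claim no novelty for either. Mercadier and Strobel [7] and Ion et al. [5] give sharp one-sided bounds for unimodal laws. The closest statement is [5, Theorem 6.1], which assumes that the mode equals the mean. Grechuk and Zabarankin [3] review these bounds and treat log-concave laws. Our proof uses none of these results.

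## 6 Conclusion

The POP theorem of [10] is false as printed. With the radius from its own proof and the necessary restriction $d\le w$, it follows from the independence of the raw coordinates and one tangent line. The same constants hold given $D\le d$, and weaker ones hold given $D=d$. It remains to decide whether (1) itself holds given $D=d$ for $1\le d\le w$.
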